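# Monotone functions with short decision lists have small monotone circuits but can require exponential monotone formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum showed that rank-$r$ decision trees are a subclass of $r$-decision lists. A monotone function with a small decision tree has an equally small monotone formula, and we ask how much of this property survives in the larger class. We prove that every monotone function with a $k$-decision list of length $m$ has a monotone circuit of size at most $(k+1)m^2$. On the other hand, for some (large) absolute constant $k$, there are monotone functions of $n$ variables that have $k$-decision lists of length at most $n$ and require monotone formulas of size $2^{\Omega(\sqrt n)}$. If terms may have polylogarithmically many literals, the bound rises to $2^{n/(\log n)^{O(1)}}$. Both lower bounds also hold for monotone span programs over every field.

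*Keywords:* Decision lists, decision trees, monotone complexity, lower bounds

## 1. Introduction

Blum [3] proves that a decision tree of rank $r$, in the sense of Ehrenfeucht and Haussler [9], can be rewritten as an $r$-decision list, in the sense of Rivest [20]. If the function computed by a tree happens to be monotone, negation is easy to remove. At a node testing $x_i$ one writes $f=f_0\vee(x_i\wedge f_1)$, where $f_0$ and $f_1$ are the two restrictions of $f$. So a monotone function with a rank-$r$ tree has a monotone formula of size $O(n^r)$. Negation can also be removed at no cost from DNF and CNF formulas for monotone functions (Quine [16]). These are the familiar subclasses of decision lists. Can negation be removed from decision lists themselves?

We show that the answer is yes for circuits and no for formulas. A monotone function with a decision list of polynomial length always has a monotone circuit of polynomial size (Theorem 2). But its monotone formulas may need size $2^{\Omega(\sqrt n)}$, even if the list has length at most $n$ and its terms have a bounded number of literals (Theorem 6). With terms of polylogarithmic size they may need size $2^{n/(\log n)^{O(1)}}$ (Theorem 7). For comparison, size $2^n$ suffices for every monotone function. The constant in Theorem 6 is large, and we do not settle the case of 2-decision lists.

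The closest earlier work concerns the much larger class $\mathrm{AC}^0$. Okol'nishnikova [13] and Ajtai and Gurevich [1] give monotone functions in $\mathrm{AC}^0$ that have no polynomial-size monotone circuits of constant depth, and Chen, Oliveira and Servedio [7] make this gap exponential. Without a restriction on monotone depth, Cavalar and Oliveira [6] obtain quasipolynomial lower bounds for formulas, and Cavalar, Göös, Riazanov, Sofronova and Sokolov [5] obtain them for circuits. Both use padding. It is left open in [6] whether monotone functions with polynomial-size depth-three circuits have polynomial-size monotone formulas. A decision list is a very special depth-three circuit, so Theorem 6 rules this out. Theorem 2 shows that the circuit separation of [5], in contrast, cannot be brought down to decision lists.

Exponential gaps between monotone circuits and monotone formulas are due to Raz and McKenzie [17], and were extended to span programs by Robere, Pitassi, Rossman and Cook [21]. The constraint satisfaction functions to which such methods are usually applied lie outside $\mathrm{AC}^0$ whenever they are hard [6]. Our proof uses Razborov's rank method [18]. It takes the computation of ranks by tensor products from Pitassi and Robere [15], and the link with reversible pebbling from de Rezende et al. [8]. The new ingredients are a monotone way for a list to check a computation, and a pair of $3\times3$ matrices showing that the extra variables used in the check do not help a monotone formula.

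### 1.1. Definitions

An *example* is a vector $x\in\{0,1\}^n$, which we also regard as the set of its nonzero coordinates. A Boolean function $f$ is *monotone* if $x\subseteq y$ implies $f(x)\le f(y)$. A *term* is a conjunction of literals on distinct variables.

A *decision list* of *length* $m$ is a sequence of items $(t_1\Rightarrow b_1,\dots,t_m\Rightarrow b_m)$, where the $t_j$ are terms, the $b_j$ are bits, and $t_m$ is empty and hence always true. An example *exits* at the first item whose term it satisfies, and receives that item's bit. In a *$k$-decision list*, no term has more than $k$ literals. The *rank* of a decision tree is 0 for a leaf. Otherwise it is the larger of the ranks of the two subtrees, plus one if these are equal.

*Monotone circuits* and *monotone formulas* are built from variables and constants with binary AND and OR gates. The size of a circuit is its number of gates, and the size of a formula is its number of occurrences of variables. An empty OR is 0 and an empty AND is 1.

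A *monotone span program* over a field consists of a nonzero target vector and a collection of vectors, each labeled with a variable. It accepts $x$ if the target is spanned by the vectors whose labels are 1 in $x$. Its size is the number of labeled vectors. Over any field, a monotone formula for a nonconstant function can be converted to a monotone span program of no greater size [12]. So it is enough to prove our lower bounds for span programs.

## 2. The circuit theorem

We begin with the obvious approach. Call a list *syntactically monotone* if its terms labeled 1 have only positive literals and its terms labeled 0 have only negative literals. Such a list is a monotone formula: read $t\Rightarrow1$ as $t\vee(\cdots)$ and $t\Rightarrow0$ as $\bar t\wedge(\cdots)$. One might hope that Blum's containment holds with lists of this kind whenever the tree computes a monotone function. It fails already at rank 2.

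**Lemma 1.** *For each $\ell\ge1$, some monotone function of $4\ell$ variables has a decision tree of rank at most 2 but no syntactically monotone $(\ell-1)$-decision list.*

**Proof.** The function $g(a,b)=a_1\vee\dots\vee a_\ell\vee(b_1\wedge\dots\wedge b_\ell)$ has a tree of rank 1. So $f=g(a,b)\wedge g(a',b')$ has a tree of rank at most 2. Let $e_i$ be the $i$th unit vector and $\bar e_i$ its complement. Let $S$ consist of the positive examples $(e_i,\mathbf0,\mathbf0,\mathbf1)$, $(\mathbf0,\mathbf1,e_i,\mathbf0)$ and the negative examples $(\mathbf0,\bar e_j,\mathbf1,\mathbf1)$, $(\mathbf1,\mathbf1,\mathbf0,\bar e_j)$, for all $i$ and $j$.

Suppose $f$ has a list of the stated kind, and take the first term satisfied by a member of $S$. All members of $S$ that satisfy it must have its label. If the label is 1, then by symmetry we may assume that $(e_i,\mathbf0,\mathbf0,\mathbf1)$ satisfies it. The term is positive and omits some $b'_j$, so $(\mathbf1,\mathbf1,\mathbf0,\bar e_j)$ satisfies it too. If the label is 0, we may assume that $(\mathbf0,\bar e_j,\mathbf1,\mathbf1)$ satisfies it. The term is negative and omits some $a_i$, so $(e_i,\mathbf0,\mathbf0,\mathbf1)$ satisfies it too. Either case is a contradiction. $\square$

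A circuit can be obtained in a different way. Suppose we add ones to a positive example until it satisfies some term labeled 0. The example stays positive, so it must now exit at an *earlier* item labeled 1. A dual statement holds for negative examples. This gives a recursion along the list, with one subcircuit for each item. The argument may be viewed as a protocol for Razborov's game for monotone circuits [19], but we give the circuit directly.

**Theorem 2.** *If a monotone function $f$ has a $k$-decision list of length $m$, then it has a monotone circuit of size at most $(k+1)m^2$.*

**Proof.** Let $P_j$ and $N_j$ be the sets of indices of the positive and the negative literals of $t_j$. Define $c_1,\dots,c_m$ in order by

$$
c_j=\begin{cases}
\displaystyle\bigvee_{i<j,\ b_i=1}\Big(c_i\wedge\bigwedge_{l\in P_i\setminus P_j}x_l\Big)&\text{if } b_j=0,\\[4mm]
\displaystyle\bigwedge_{i<j,\ b_i=0}\Big(c_i\vee\bigvee_{l\in N_i\setminus N_j}x_l\Big)&\text{if } b_j=1.
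\end{cases}
$$

Each $c_j$ needs at most $(k+1)m$ new gates. We prove by induction on $j$ that $c_j$ is 1 on $X_j$ and 0 on $Y_j$, where

$$
X_j=\{x: f(x)=1,\ x\cap N_j=\emptyset\},\qquad Y_j=\{y: f(y)=0,\ P_j\subseteq y\}.
$$

Since $P_m=N_m=\emptyset$, this gives $c_m=f$.

Suppose $b_j=0$. For $x\in X_j$, the example $x\cup P_j$ satisfies $t_j$ and is positive by monotonicity. It therefore exits at some $i<j$ with $b_i=1$. Then $P_i\setminus P_j\subseteq x$ and $x\in X_i$, so the $i$th disjunct is 1 on $x$. Now let $y\in Y_j$ and consider any disjunct $i$. If $P_i\setminus P_j\subseteq y$, then $y\in Y_i$ and $c_i(y)=0$. So every disjunct is 0 on $y$.

Suppose $b_j=1$. For $y\in Y_j$, the example $y\setminus N_j$ satisfies $t_j$ and is negative. It therefore exits at some $i<j$ with $b_i=0$. Then $y$ is disjoint from $N_i\setminus N_j$ and $y\in Y_i$, so the $i$th conjunct is 0 on $y$. Now let $x\in X_j$ and consider any conjunct $i$. If $x$ is disjoint from $N_i\setminus N_j$, then $x\in X_i$ and $c_i(x)=1$. So every conjunct is 1 on $x$. $\square$

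## 3. The formula theorems

We now show that the reuse of subcircuits in Theorem 2 cannot be avoided. We associate a monotone function with each acyclic graph, bound its complexity by an isoperimetric ratio, and then choose the graph.

### 3.1. The functions

The idea is to have a list check claimed values for the gates of a deep circuit, one gate at a time. We store the *complement* of each claimed value in a "proxy" variable, somewhat in the spirit of Berkowitz's pseudo-complements [2]. An error can then be handled monotonically: output 0 if gate and proxy are both 0, and output 1 if both are 1. Each gate also has a "switch", which turns off both its output and the second check. The slack this leaves in the proxy will be essential for the lower bound.

Let $G$ be a directed acyclic graph on a set $V$ of $N$ vertices, with a distinguished vertex $\omega$. Write $\mathrm{in}(v)$ for the set of immediate predecessors of $v$. Each vertex $v$ has a switch variable $s_v$, a proxy variable $p_v$, and a variable $z_{v,A}$ for each $A\subseteq\mathrm{in}(v)$. Define monotone functions $h_v$ and $g_v$ recursively by

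$$
h_v=\bigvee_{A\subseteq \mathrm{in}(v)}\Big(z_{v,A}\wedge\bigwedge_{u\in A}g_u\Big),\qquad g_v=s_v\wedge h_v .
$$

The function $f_G$ is computed by scanning the vertices in a fixed topological order. At vertex $v$, if $p_v=h_v=0$ we stop and output 0, and if $p_v=g_v=1$ we stop and output 1. Otherwise we say that $v$ *passes*, and continue. If every vertex passes, we output $g_\omega$.

**Lemma 3.** *The function $f_G$ is monotone. If all in-degrees are at most $\Delta$, then it has at most $(2^\Delta+2)N$ variables and a $(2^\Delta+3)$-decision list of length at most $(3^\Delta+2^\Delta)N+2$.*

**Proof.** Number the vertices $1,\dots,N$ in the order of the scan. Put $F_{N+1}=g_\omega$ and

$$
F_v=(p_v\vee h_v)\wedge\big((p_v\wedge g_v)\vee F_{v+1}\big).
$$

Then $f_G=F_1$, so $f_G$ is monotone.

If a vertex $u$ passes, then

$$
g_u=s_u\wedge\overline{p_u}. \tag{1}
$$

Indeed, both sides vanish when $s_u=0$, and when $s_u=1$ passing means that $p_u\ne h_u$. We can therefore perform the checks at $v$ using only the variables of $v$ and its predecessors. For each $v$ in order, list the items

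$$
\overline{p_v}\wedge\bigwedge_{A\subseteq B}\overline{z_{v,A}}\wedge\bigwedge_{u\in C}\overline{s_u}\wedge\bigwedge_{u\in D}p_u\ \Rightarrow\ 0 \tag{2}
$$

for all partitions of $\mathrm{in}(v)$ into three possibly empty sets $B,C,D$, and then the items

$$
p_v\wedge s_v\wedge z_{v,A}\wedge\bigwedge_{u\in A}(s_u\wedge\overline{p_u})\ \Rightarrow\ 1 \tag{3}
$$

for all $A\subseteq\mathrm{in}(v)$. End the list with $s_\omega\wedge\overline{p_\omega}\Rightarrow1$ and $\text{true}\Rightarrow0$.

Suppose all vertices before $v$ pass. If a term (2) is satisfied, then by (1) every predecessor with $g_u=1$ lies in $B$, so $p_v=h_v=0$. Conversely, if $p_v=h_v=0$, then some term (2) with $B=\{u\in\mathrm{in}(v):g_u=1\}$ is satisfied. Also by (1), some term (3) is satisfied exactly when $p_v=g_v=1$. So the list follows the scan, and if all vertices pass its last two items output $g_\omega$. Terms (2) have at most $2^\Delta+1$ literals, and terms (3) have at most $2\Delta+3\le 2^\Delta+3$. The counts of variables and items are immediate. $\square$

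### 3.2. The rank bound

The next lemma is due to Razborov [18] for formulas and to Gál [10] for span programs. We include its short proof. Let $M$ be a matrix whose rows are labeled by positive examples of a monotone function $f$, and whose columns are labeled by negative examples. For a variable $w$, let $M|_w$ be the submatrix formed by the rows with $w=1$ and the columns with $w=0$.

**Lemma 4.** *If $f$ has a monotone span program of size $\sigma$ over the field of $M$, then $\operatorname{rank}M\le \sigma\cdot\max_w\operatorname{rank}M|_w$.*

**Proof.** Let the vectors be $r_1,\dots,r_\sigma$, with labels $w_1,\dots,w_\sigma$. For each positive $x$, write the target as $\sum_i\lambda_i(x)r_i$, where $\lambda_i(x)=0$ unless $w_i=1$ in $x$. For each negative $y$, choose a linear functional $\phi_y$ that is 1 on the target and 0 on each $r_i$ with $w_i=1$ in $y$. Then

$$
M[x,y]=\sum_i\lambda_i(x)\,M[x,y]\,\phi_y(r_i).
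$$

The $i$th summand is obtained from $M|_{w_i}$ by scaling rows and columns and padding with zeros. $\square$

A *move* in $G$ replaces a set $T\subseteq V$ by the symmetric difference $T\triangle\{v\}$, for some $v$ with $\mathrm{in}(v)\subseteq T$. These are the moves of the reversible pebble game. For a family $\mathcal R$ of subsets of $V$, let $\partial\mathcal R$ consist of those members from which some move leads outside $\mathcal R$. Let $\mu$ be the distribution that puts each vertex in $T$ independently with probability $2/3$, so that $\mu(T)=2^{|T|}/3^N$.

**Lemma 5.** *Let $\mathcal R$ be a nonempty family of subsets of $V\setminus\{\omega\}$. Over any field, every monotone span program for $f_G$ has size at least $\mu(\mathcal R)/\mu(\partial\mathcal R)$.*

**Proof.** The family $\partial\mathcal R$ is nonempty, since adding vertices in topological order eventually adds $\omega$.

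For $\alpha,\beta\in\{1,2,3\}^V$ we define examples $x^\alpha$ and $y^\beta$. The table gives the values of $s_v$ and $p_v$, together with the value we intend $h_v$ to take.

| $\alpha_v$ or $\beta_v$ | $(s_v,p_v,h_v)$ in $x^\alpha$ | $(s_v,p_v,h_v)$ in $y^\beta$ |
|:-:|:-:|:-:|
| 1 | $(1,0,1)$ | $(1,0,1)$ |
| 2 | $(0,0,1)$ | $(0,1,1)$ |
| 3 | $(0,1,0)$ | $(1,1,0)$ |

Let $I_v(\alpha)=\{u\in\mathrm{in}(v):\alpha_u=1\}$. The remaining variables are set as follows.

- In $x^\alpha$, we have $z_{v,A}=1$ exactly when $\alpha_v\ne3$ and $A=I_v(\alpha)$.
- In $y^\beta$, we have $z_{v,A}=0$ exactly when $\beta_v=3$ and $A\subseteq I_v(\beta)$.

In both columns of the table, $s_v\wedge h_v=1$ holds exactly in the first line. Induction in topological order now shows that every $h_v$ takes its intended value. All six triples pass. So $f_G(x^\alpha)=1$ if $\alpha_\omega=1$, and $f_G(y^\beta)=0$ if $\beta_\omega=3$.

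Let

$$
J=\begin{pmatrix}1&0&-1\\-1&1&0\\0&-1&1\end{pmatrix},\qquad
E=\begin{pmatrix}0&0&1\\0&0&0\\0&0&0\end{pmatrix}.
$$

For $T\subseteq V$, let $M_T$ be the tensor product with factor $J$ at the vertices of $T$ and factor $E$ elsewhere. That is,

$$
M_T[\alpha,\beta]=\prod_{v\in T}J[\alpha_v,\beta_v]\prod_{v\notin T}E[\alpha_v,\beta_v].
$$

Put $M=\sum_{T\in\mathcal R}M_T$. No member of $\mathcal R$ contains $\omega$, so $M$ vanishes outside the rows with $\alpha_\omega=1$ and the columns with $\beta_\omega=3$. Discarding the other rows and columns, we may apply Lemma 4 with row $\alpha$ labeled $x^\alpha$ and column $\beta$ labeled $y^\beta$.

We first find the rank of $M$. In both $J$ and $E$, add columns 1 and 2 to column 3, add row 1 to row 2, add row 2 to row 3, and subtract row 3 from rows 1 and 2, in that order. This turns $J$ into $\mathrm{diag}(1,1,0)$ and $E$ into $\mathrm{diag}(0,0,1)$. Performing these operations in every tensor factor turns $M_T$ into a diagonal matrix with $2^{|T|}$ ones, and different sets $T$ occupy disjoint positions. Hence

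$$
\operatorname{rank}M_T=2^{|T|},\qquad \operatorname{rank}M=3^N\mu(\mathcal R). \tag{4}
$$

Next we bound the ranks of the submatrices. Every entry of $M|_{s_v}$ has $(\alpha_v,\beta_v)=(1,2)$, and every entry of $M|_{p_v}$ has $(\alpha_v,\beta_v)=(3,1)$. Both $J$ and $E$ vanish at these positions, so these submatrices are zero.

It remains to consider $w=z_{v,A}$. Every entry of $M|_w$ has $I_v(\alpha)=A\subseteq I_v(\beta)$. Thus $(\alpha_u,\beta_u)\ne(1,3)$ for all $u\in\mathrm{in}(v)$, and so $M_T|_w=0$ unless $\mathrm{in}(v)\subseteq T$. Every entry also has $(\alpha_v,\beta_v)\in\{(1,3),(2,3)\}$. The matrix $J+E$ vanishes at these two positions, so

$$
M_T|_w+M_{T\triangle\{v\}}|_w=0\quad\text{for all }T.
$$

After cancellation, $M|_w$ is the sum of $M_T|_w$ over those $T\in\mathcal R$ with $\mathrm{in}(v)\subseteq T$ and $T\triangle\{v\}\notin\mathcal R$. All of these lie in $\partial\mathcal R$. By (4), $\operatorname{rank}M|_w\le3^N\mu(\partial\mathcal R)$, and Lemma 4 finishes the proof. $\square$

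### 3.3. Choosing the graph

Call the vertices outside $T$ *open*. A move can break a directed path of open vertices only at its first vertex. So we look for a graph in which open paths from the sources to $\omega$ are likely to exist, but very unlikely all to start at the same source. A similar percolation bottleneck appears in the study of kinetically constrained spin models [4].

**Theorem 6.** *There are absolute constants $k$ and $c>0$ such that, for all sufficiently large $n$, some monotone function of $n$ variables has a $k$-decision list of length at most $n$, but requires monotone formulas, and monotone span programs over every field, of size at least $2^{c\sqrt n}$.*

**Proof.** We use the Margulis–Gabber–Galil expanders [11, Section 8]: there is an $\varepsilon>0$ such that for every perfect square $W$, some graph of degree at most 8 on $[W]=\{1,\dots,W\}$ has the property that each set $C$ with $|C|\le W/2$ has at least $\varepsilon|C|$ neighbors outside $C$. Let $\Gamma(a)$ be the ball around $a$ of a sufficiently large constant radius. Then $|\Gamma(a)|\le\Delta$ for an absolute constant $\Delta$, and

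$$
\Big|\bigcup_{a\in C}\Gamma(a)\Big|\ge\min(8|C|,\,W/2)\quad\text{for all } C\subseteq[W]. \tag{5}
$$

Let $G$ have layers $0,\dots,W$, where layer $i$ is $\{i\}\times[W]$. For $i<W$ let $\mathrm{in}((i,a))=\{i+1\}\times\Gamma(a)$. Vertices in layer $W$ have no predecessors. Let $\omega$ be any vertex in layer 0.

Given $T$, let $C_i$ be the set of vertices in layer $i$ that have a directed path to $\omega$ consisting entirely of open vertices, endpoints included. Put $\mathcal R=\{T:C_W\ne\emptyset\}$. Then $\omega$ is open in every member of $\mathcal R$.

Suppose a move at $v$ takes $T\in\mathcal R$ outside $\mathcal R$. Then $v$ lies on every open path from layer $W$ to $\omega$. Since $v$ has no open predecessor, it is the first vertex of each such path. So $|C_W|=1$ for every $T\in\partial\mathcal R$.

Now draw $T$ from $\mu$ conditioned on $\omega$ being open. This conditioning does not change the ratio in Lemma 5. Put $\delta=(3/4)^{W/2}$ and

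$$
a_i=\mathbb E\big[4^{-|C_i|}\,\mathbf 1_{C_i\ne\emptyset}\big],\qquad d_i=\Pr[C_{i-1}\ne\emptyset,\ C_i=\emptyset].
$$

Fix the part of $T$ in layers $0,\dots,i-1$, and suppose $|C_{i-1}|=j\ge1$. By (5), the vertices of $C_{i-1}$ have $t\ge\min(8j,W/2)$ predecessors in all. Each of these is open independently with probability $1/3$, and the open ones form $C_i$. Since $(3/4)^8<1/8$, the conditional expectation of $4^{-|C_i|}$ is

$$
(3/4)^t\le(3/4)^{8j}+\delta\le\tfrac12\,4^{-j}+\delta .
$$

It follows that $a_i+d_i\le a_{i-1}/2+\delta$. As $a_0=1/4$, induction shows that both $a_i$ and $d_i$ are at most $2^{-i-2}+2\delta$ for $i\ge1$. Therefore, for large $W$,

$$
\Pr[C_W\ne\emptyset]=1-\sum_{i=1}^Wd_i\ge\tfrac34-2W\delta\ge\tfrac12,
$$

while

$$
\Pr[|C_W|=1]\le4a_W\le2^{-W}+8\delta\le9\delta .
$$

Lemma 5 gives the lower bound $(4/3)^{W/2}/18$ for $f_G$. By Lemma 3, $f_G$ has $O(W^2)$ variables and a $k$-decision list of length $O(W^2)$, with $k=2^\Delta+3$. Choose $W=\Theta(\sqrt n)$ so that both quantities are at most $n$, and add unused variables. $\square$

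With slightly longer terms we can simulate a much smaller density than $2/3$. This lets us use the graphs that are hardest to pebble.

**Theorem 7.** *There is an absolute constant $K$ such that, for all sufficiently large $n$, some monotone function of $n$ variables has a $k$-decision list of length at most $n$ with $k\le(\log n)^K$, but requires monotone formulas, and monotone span programs over every field, of size at least $2^{n/(\log n)^K}$.*

**Proof.** In the ordinary pebble game, one starts with no pebbles, may place a pebble on a vertex whose predecessors are all pebbled, and may remove any pebble. Paul, Tarjan and Celoni [14] show that for all large $L$ there is an acyclic graph $H$ with $L$ vertices and in-degree at most 2 in which pebbling a certain vertex $\tau$ requires more than $d$ pebbles at once, for an integer $d=\Omega(L/\log L)$.

Our moves are legal in that game. Let $\mathcal S$ be the family of sets reachable from $\emptyset$ by moves in $H$ without ever exceeding size $d$. Then no member of $\mathcal S$ contains $\tau$, and every member of $\partial\mathcal S$ has size exactly $d$.

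Let $t$ be the least integer for which $q=(2/3)^t$ is at most $d/(12L)$. Thus $t=O(\log\log L)$. Form $G$ by replacing each vertex of $H$ with $t$ copies, and each edge with all $t^2$ edges between the corresponding copies. Add a vertex $\omega$ whose predecessors are the copies of $\tau$. For a set $T$ of vertices of $G$, let $\pi(T)$ be the set of vertices of $H$ all of whose copies lie in $T$. Put

$$
\mathcal R=\{T:\ \omega\notin T,\ \pi(T)\in\mathcal S\}.
$$

No move at $\omega$ is possible from $T\in\mathcal R$, because $\tau\notin\pi(T)$. A move at any other vertex either leaves $\pi(T)$ unchanged or changes it by a move in $H$. So $|\pi(T)|=d$ for every $T\in\partial\mathcal R$.

Under $\mu$, each vertex of $H$ lies in $\pi(T)$ with probability $q$, independently of the others and of whether $\omega\in T$. Since $\emptyset\in\mathcal S$,

$$
\frac{\mu(\partial\mathcal R)}{\mu(\mathcal R)}\le\frac{\Pr[|\pi(T)|=d]}{\Pr[\pi(T)=\emptyset]}
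=\binom Ld\Big(\frac q{1-q}\Big)^d\le\Big(\frac{3L}{d}\cdot2q\Big)^d\le2^{-d}.
$$

Lemma 5 gives the lower bound $2^d$ for $f_G$. The graph $G$ has $tL+1$ vertices and in-degree at most $2t$. By Lemma 3, the terms of the list have $(\log L)^{O(1)}$ literals, and both its length and the number of variables are at most $L(\log L)^{K'}$ for some constant $K'$. Take $L=\lfloor n/(\log n)^{K'}\rfloor$ and add unused variables. $\square$
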